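# Horizon-Free Reinforcement Learning for Linear Markov Decision Processes at the Contextual Bandit Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic reinforcement learning (RL) in time-homogeneous linear Markov decision processes (MDPs) with feature dimension $d$, action set $\mathcal A$, horizon $H$, total reward at most one, and a fixed initial distribution. We give a polynomial-time algorithm whose regret over $K$ episodes is
$$\tilde O\Big(\sqrt{dK\min\{d,\log|\mathcal A|\}}+\mathrm{poly}(d)\Big),$$
where $H$ enters only through logarithms. The leading term is the minimax rate of linear contextual bandits, and it is optimal for every size of the action set. The previously published horizon-free bound for this model is $\tilde O(d^{5.5}\sqrt K+d^{6.5})$, attained by an inefficient algorithm. Our main tool is a decomposition of the jumps of a value function into rectangles, which lets all $H$ regression problems share data at a polylogarithmic cost.

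We also show that no horizon-free bound can adapt to the variance. Already in dimension $O(\log^3H)$, every algorithm suffers regret $\tilde\Omega(\sqrt{H\,\mathrm{Var}^*_K})$, where $\mathrm{Var}^*_K$ is the cumulative variance of the optimal value function. This separates linear MDPs from linear mixture MDPs.

## 1 Introduction

Jiang and Agarwal (2018) asked whether a long horizon makes RL harder than a contextual bandit once the total reward of an episode is normalized to one. For tabular MDPs it does not (Wang et al., 2020; Zhang et al., 2021a). Zhou et al. (2021) obtained nearly minimax optimal regret for linear mixture MDPs by variance-weighted regression, and asked whether the horizon can be removed there as well. Zhou and Gu (2022) did so with an efficient algorithm.

These results use the fact that the transition model has few parameters. A linear MDP (Jin et al., 2020) has no such description, and the learner faces a different regression problem at each step of the episode. Zhang et al. (2024) proved a horizon-free bound of $\tilde O(d^{5.5}\sqrt K+d^{6.5})$ with an inefficient algorithm. Zhao et al. (2026) list two open problems for this model: an efficient horizon-free algorithm, and a variance-dependent one.

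There is also a gap in the dimension. The efficient algorithms above enumerate the actions, while the lower bounds of order $d\sqrt K$ use exponentially many actions. With polynomially many actions, the bandit rate is $\tilde\Theta(\sqrt{dK})$. This leads to the following question.

> *Can a polynomial-time algorithm learn a linear MDP at the rate of a linear contextual bandit with the same dimension and the same number of actions?*

We show that it can. Write $\Gamma=\min\{d,\log_2|\mathcal A|\}$. The contributions are as follows.

- We prove a **rectangle decomposition** for monotone sequences of value functions (Theorem 4.2). It takes the place of the law of total variance when samples are shared between time steps.
- We give a form of optimistic value iteration whose iterates change slowly in time and still have a small covering number (Lemma 4.5).
- We combine the two in a polynomial-time algorithm, Rect-LSVI, with regret $\tilde O(\sqrt{d\Gamma K}+\mathrm{poly}(d))$ (Theorem 5.1). The leading term matches the lower bound $\Omega(\sqrt{d\Gamma K})$ (Theorem 5.3).
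- We prove that variance-dependent regret must pay a factor $\sqrt H$, even when the transitions are time-homogeneous (Theorem 6.1).

Thus the first problem of Zhao et al. (2026) has a positive answer for a fixed initial distribution, and the second has a negative answer.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 develops the tools, Section 5 gives the algorithm and its guarantees, and Section 6 treats variance-dependent regret. Section 7 concludes. Full proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|\mathbf x\|_A=\sqrt{\mathbf x^\top A\mathbf x}$, and $[x]_{[a,b]}$ is $x$ clipped to $[a,b]$. Intervals of indices contain integers only. The letter $C$ denotes absolute constants that may change from line to line. The notation $\tilde O$ hides powers of $\log(dHK/\delta)$, where $\delta$ is the failure probability. It hides no dependence on $|\mathcal A|$.

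## 2 Related Work

**Linear bandits.** With finitely many actions and non-adaptive contexts, the rate is $\sqrt{dK\log|\mathcal A|}$ up to logarithms (Auer, 2002; Chu et al., 2011; Li et al., 2019). These algorithms keep the design independent of the noise. We follow the same principle, using replayed episodes and a median-of-means estimator (Lugosi and Mendelson, 2019). Our auxiliary regressions weight samples by their uncertainty alone, as in He et al. (2022) and Zhao et al. (2023). Such weights are an online version of $\ell_1$ Lewis weights (Cohen and Peng, 2015).

**RL with linear function approximation.** For time-inhomogeneous linear MDPs with rewards in $[0,1/H]$, He et al. (2023) and Agarwal et al. (2023) obtained the leading term $d\sqrt{HK}$. Zhao et al. (2026) gave a variance-dependent version. Like these works, we split a value function into a reference and a small remainder (Zhang et al., 2020). Hong and Tewari (2025) use a different clipping rule to control deviations between value iterates.

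**Horizon-free RL.** In tabular MDPs even the factor $\log H$ can be removed (Li et al., 2021; Zhang et al., 2022; Zhou et al., 2026). For linear mixture MDPs, horizon-free bounds are due to Zhang et al. (2021b), Kim et al. (2022) and Zhou and Gu (2022). Zhao et al. (2023) improved them to $\tilde O(d\sqrt{\mathrm{Var}^*_K}+d^2)$. The closest work to ours is Zhang et al. (2024). They showed that the optimal values of a linear MDP have total variation polynomial in $d$, and they split the horizon into doubling segments. We use both ideas. Lemma A.1 is a multiplicative form of their structural lemma, and we use it to compare nearby horizons, as Zhang et al. (2022) do in the tabular case.

## 3 Preliminaries

**Episodic MDPs.** The state space $\mathcal S$ is countable and the action set $\mathcal A$ is finite, with $|\mathcal A|\ge2$. The reward $r(s,a)\ge0$ is known and the kernel $\mathbb P$ is unknown. Let $\mathbb Pf(s,a)$ and $\mathbb Vf(s,a)$ be the mean and variance of $f(s')$ for $s'\sim\mathbb P(\cdot|s,a)$. We index values by the number of steps to go:
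$$V_0^*=0,\qquad V_n^*(s)=\max_a\{r(s,a)+\mathbb PV^*_{n-1}(s,a)\}.$$
We assume $V_H^*(s)\le1$ for all $s$. Inequalities between functions hold at every state and action.

**Definition 3.1** (Jin et al., 2020). The MDP is *linear* if $\mathbb P(s'|s,a)=\langle\phi(s,a),\mu(s')\rangle$ for a known map $\phi$ and an unknown map $\mu$ into $\mathbb R^d$. We require $\|\phi\|_2\le1$ and $\|w_f\|_2\le\sqrt d\,\|f\|_\infty$, where $w_f=\sum_{s'}\mu(s')f(s')$.

Each episode starts at an independent draw $s_1^k$ from an unknown distribution $\nu$. The regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_H^*(s_1^k)-V^{\pi^k}_H(s_1^k)\big].$$

**Clocks and windows.** Our policies may depend on the history, and they carry a clock that can skip ahead. At step $t$ the policy chooses a clock value $n_t<n_{t-1}$, with $n_0=H+1$, and an action. It stops when it chooses the value $0$, and any remaining steps are played arbitrarily and ignored. Let $J(\pi)$ be its expected reward before stopping. Put $J^*=\mathbb EV_H^*(s_1)$ and $\Delta(\pi)=J^*-J(\pi)\ge0$. A subscript $t$ means evaluation at $(s_t,a_t,n_t)$, and $\mathbb E_k$ conditions on the episodes before $k$.

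A *window* is a set of consecutive steps such that membership of $t$ is decided before $s_{t+1}$ is drawn. Its states are $s_t$ and $s_{t+1}$ for $t$ in the window.

**Ranges and blocks.** Let $\iota=C_0\log(dHK/\delta)$ for a large constant $C_0$. Let $L=d^3$, and let $M$ be the least power of two that is at least $d^4\iota^2$. For $0\le p\le\log_2H$, the *range* $I_p$ is $\{2^p,\dots,2^{p+1}-1\}$, and its *slope* is $\lambda_p=8d/2^p$. We cut $I_p$ into $\min\{M,2^p\}$ *blocks* of equal length $\ell_p$. The largest clock of block $j$ is $\bar n_j$, and $j_t$ is the block containing $n_t$. The last range ends at $H'<2H$.

From now on, $\mathrm{poly}$ denotes a quantity bounded by $(d\iota)^C$. In the upper bound we may assume that $K$ exceeds each such quantity, since the regret is at most $K$. "With high probability" means with failure probability at most $Ce^{-\iota}$.

## 4 Challenges and New Technical Tools

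### 4.1 Barriers to the Bandit Rate

The learner must estimate $\mathbb PV_n$ for every $n$, and using separate data for each $n$ costs a factor $\sqrt H$. To pool the data in a variance-weighted regression, one needs the variance of $V_n$ at samples collected at other times. The law of total variance does not control this. Zhang et al. (2024) use the largest variance over all $n$, which costs powers of $d$. Theorem 6.1 shows that the difficulty is real.

There are two further barriers. Confidence ellipsoids cost a factor $\sqrt d$ that small action sets should not pay. Also, optimistic value iteration need not preserve the slow variation of $V_n^*$ in $n$, on which pooling depends.

### 4.2 A Rectangle Decomposition

We exploit two facts. The map $n\mapsto V_n^*(s)$ is monotone and bounded, so it has few large increments. And for every shift $g$, the process $V^*_{n_t+g}(s_t)$ is a supermartingale under every policy. Approximate versions of these facts suffice.

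**Definition 4.1.** A *reference* is a sequence $0\le\bar V_0\le\dots\le\bar V_{H'}\le1$ of functions such that, for $n\in I_p$,
$$\bar V_n\le\bar V_{n-1}+\lambda_p,\qquad \mathbb P\bar V_{n-1}\le\bar V_n+e_n,$$
where the numbers $e_n\in[0,\lambda_p]$ satisfy $\sum_{n\in I_p}e_n\le2$.

For a block $j$, put $x_j=\bar V_{\bar n_j}$, $y_j=\bar V_{\bar n_j-1}$ and $\bar x_j(s)=\lfloor Lx_j(s)\rfloor/L$. The *outer part* of a jump from $s$ to $s'$ is
$$o_{s,j}(s')=y_j(s')-[y_j(s')]_{[\bar x_j(s)-1/L,\ \bar x_j(s)+2/L]}.$$
For $n$ in block $j$, define the *central part* $g_{s,n}$ by
$$\bar V_{n-1}=\bar x_j(s)+o_{s,j}+g_{s,n}.\tag{1}$$
Then $|g_{s,n}|\le3/L$. Both parts depend on $s$ only through $\bar x_j(s)$.

**Theorem 4.2** (Rectangle decomposition). For every reference there is a family of $\mathrm{poly}$ many *rectangles* $\chi$. Each belongs to one range and consists of a set $T_\chi$ of pairs $(s,j)$, a function $\psi_\chi:\mathcal S\to[0,1]$ and numbers $c_\chi,\alpha_\chi>0$. They have the following properties.

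(a) For every $(s,j)$, we have $o_{s,j}=\sum_{\chi:\,(s,j)\in T_\chi}f_{\chi,s,j}$ with $|f_{\chi,s,j}|\le c_\chi\psi_\chi$.

(b) We have $\sum_\chi\alpha_\chi=\tilde O(1)$, and every policy satisfies
$$\mathbb E\sum_t\ \sum_{\chi:\,(s_t,j_t)\in T_\chi}\frac{c_\chi^2}{\alpha_\chi}\,\psi_\chi(s_{t+1})=\tilde O(1).$$

(c) We have $c_\chi^2/\alpha_\chi\le\mathrm{poly}$, and $\psi_\chi$ is a $\mathrm{poly}$-Lipschitz function of the $y_j$ in its range.

All these objects can be evaluated in polynomial time from the reference.

By (a), every target attached to $\chi$ has variance at most $c_\chi^2\,\mathbb P\psi_\chi$ at every sample. So one set of weights serves all of these targets, whichever time they belong to. By (b), the total cost of these weights is polylogarithmic.

### 4.3 Uncertainty-Weighted Regression

The other parts of the value function have small total variance, so a simpler estimator suffices for them. Call $f:\mathcal S\to[0,2]$ *$\lambda$-stable* if $\mathbb Pf\le f+4\lambda$. For $n\in I_p$, the function $\bar V_{n-1}$ is $\lambda_p$-stable, and so is its minimum with a nonnegative constant.

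**Lemma 4.3.** Let $g$ be a difference of two $\lambda$-stable functions. For every policy and every window of at most $8d/\lambda$ steps,
$$\mathbb E\sum_{t\in\text{window}}\mathbb Vg(s_t,a_t)\le Cd\;\mathbb E\max_{s\in\text{window}}|g(s)|,$$
where an empty maximum is $0$. The same holds for the rest of the window, given any history.

An *auxiliary regression* receives one window from each of $N\le K$ episodes. It starts from $\Lambda_1=I$. In episode $k$ it sets $u_t=\|\phi_t\|_{\Lambda_k^{-1}}+1/(HK)$ and $\Lambda_{k+1}=\Lambda_k+\sum_t\phi_t\phi_t^\top/u_t$. Its estimate is
$$\hat{\mathbb P}_kg=\phi^\top\Lambda_k^{-1}\sum\phi_t\,g(s_{t+1})/u_t,$$
where the sum runs over the windows received before episode $k$.

**Lemma 4.4.** (a) We always have $\sum_{k\le N}\min\{1,\sum_t\|\phi_t\|_{\Lambda_k^{-1}}\}\le d\iota$.

(b) Fix a class of functions bounded by $2$ in absolute value, whose log covering number in the supremum norm at scale $(dHK)^{-5}$ is at most $\mathcal C$, where $\mathcal C\ge d\iota$. Suppose that for each member $g$ and each policy, the sum of $\mathbb Vg$ over the window has expectation at most $v$. Suppose also that the rest of this sum has conditional expectation at most $D$ given any history, where $D\ge1$. Then with high probability, for all $g$ and all $k\le N+1$,
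$$|\hat{\mathbb P}_kg-\mathbb Pg|\le\beta\|\phi\|_{\Lambda_k^{-1}},\qquad\beta=C\sqrt{\mathcal C(Nv+D\mathcal C)}.$$

We call $\beta$ the *radius* and $\beta\|\phi\|_{\Lambda_k^{-1}}$ the *width*.

### 4.4 Slowly Varying Optimistic Planning

The planner takes three inputs:

- a partition of the clock values into intervals called *stages*;
- rewards $\rho_n(s,a)\ge0$ that do not depend on $n$ within a stage;
- a *ceiling*, which is either $U_n=1$, or $U_n=\bar V_n+\kappa$ for a reference and some $\kappa\in(0,1]$. In the second case each stage must lie within a range.

It approximates the values defined by $W_0=0$ and
$$W_n=\min\Big\{U_n,\max\big\{W_z,\max_a(\rho_n+\mathbb PW_{n-1})\big\}\Big\},\tag{2}$$
where $z$ is the clock value just below the stage of $n$.

Within a stage, the clocks with the same $i=\lfloor\log_2(n-z)\rfloor$ form a *cell*, whose slope is $\lambda(n)=8d/2^i$. Let $z'=z+2^i-1$ be the clock just below the cell. At each $n$, an estimator returns a function $\hat G_n(s,a)$. It also supplies a width $b_n(s,a)\ge0$ that does not depend on $n$ within a cell. The estimator is *valid* if
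$$\mathbb PV_{n-1}\le\hat G_n\le\mathbb PV_{n-1}+2b_n$$
whenever the iterate $V_{n-1}$ is $\lambda(n)$-stable and $W_{n-1}\le V_{n-1}\le U_{n-1}$.

Capping each increment at $\lambda(n)$ would produce a minimum of $H$ functions, whose covering number is too large. We inflate the bonuses so that only logarithmically many of them matter. Let $\mathrm{rk}(n)$ be $\lfloor\log_2(2H)\rfloor$ minus the exponent of $2$ in $n$. Let $\mathcal R(n)$ consist of those $n'\in(z',n]$ for which no clock in $(n',n]$ has smaller rank. Between two integers of equal rank lies one of smaller rank, so $|\mathcal R(n)|\le\iota$. Starting from $V_0=G_0=0$, and writing $\lambda=\lambda(n)$, set
$$G_n=\min\Big\{2,\ G_{z'}+(n-z')\lambda,\ \min_{n'\in\mathcal R(n)}\big[\hat G_{n'}+2\,\mathrm{rk}(n')\,b_n+(n-n')\lambda\big]\Big\},\tag{3}$$
$$V_n=\min\Big\{U_n,\max\big\{V_z,\max_a(\rho_n+G_n)\big\}\Big\}.\tag{4}$$
If $V_z$ attains the inner maximum in (4), the *greedy policy* lowers its clock to $z$ and decides again. Otherwise it plays a maximizing action.

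**Lemma 4.5.** The sequence $W_n$ is nondecreasing. With a valid estimator, the following hold.

(a) $W_n\le V_n\le U_n$.

(b) Let $\rho=\rho'+R$ with $\rho',R\ge0$. The greedy policy started at state $s$ and clock $n$ satisfies
$$V_n(s)\le\mathbb E\sum_t\rho'_t+C\iota\,\mathbb E\min\Big\{1,\sum_t(R_t+b_t)\Big\}.$$

(c) Take the single stage $[H']$, the reward $r$ and the ceiling $1$. Then $\bar V_n=\min_{n\le n'\le H'}V_{n'}$ is a reference, and $\bar V_n\ge V_n^*$ for $n\le H$.

**Remark 4.6.** Each $V_n$ involves at most $\iota$ of the functions $\hat G_{n'}$ per cell. In all our uses there are $\mathrm{poly}$ many cells. Each of $\hat G_n$, $b_n$ and $\rho_n$ is built from fixed functions and $\mathrm{poly}$ many parameters, namely regression vectors and inverse square roots of design matrices. The norms of these parameters, and the Lipschitz constant of $V_n$ in them, are polynomial in $d,H,K$. So the class of possible iterates satisfies $\mathcal C\le\mathrm{poly}$ in Lemma 4.4.

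## 5 Optimal Exploration for Linear MDPs

### 5.1 The Proposed Algorithm

Set $\theta=\iota^{-2}$ and $\gamma=(d\iota)^{-2}$. Set $\kappa=(d\iota)^{-C_1}$ and $N_0=\lceil(d\iota)^{C_2}\rceil$, where first $C_1$ and then $C_2$ are chosen large enough. Until Appendix B.4, no quantity denoted $\mathrm{poly}$ depends on $C_1$ or $C_2$. Every radius is the one given by Lemma 4.4.

**Warm-up.** The routine Cover builds one auxiliary regression for each range $p$, using $N_0$ episodes per range. That regression receives the steps with clock at most $\ell_p$.

In each episode, Cover plays the greedy policy for the stages $[\ell_p]$ and $(\ell_p,H]$ and the ceiling $1$. The reward is $\sqrt{N_0}\|\phi\|_{\Lambda^{-1}}$ on $[\ell_p]$, where $\Lambda$ is the current matrix of the regression, and zero on the other stage. The planner uses one further auxiliary regression per cell, fed by the steps in that cell, and $\hat G_n$ is its estimate of $\mathbb PV_{n-1}$ plus its width. All radii here are $\mathrm{poly}\cdot\sqrt{N_0}$. We write $b^0_p$ for the final width of the regression for range $p$.

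We run Cover twice. The first run supplies the estimator for Lemma 4.5(c), whose cells are the ranges. This yields a reference and its rectangles. The second run estimates $\mathbb Po_{s,j}$ and supplies the weights
$$q_\chi=\max\{0,\hat{\mathbb P}\psi_\chi+b_p^0\}+1/(HK).$$
From here on, $b^0$ refers to the second run unless stated otherwise. In any episode, let $\sigma$ be the first step $t$ at which $\sum_{t'\le t}b^0_{t'}>\theta\kappa$, or $\infty$ if there is none.

**Pilot episodes.** Each phase starts with estimates $\hat o_j(s,a)$ of $\mathbb Po_{s,j}(s,a)$ and widths $b^o_j(s,a)$. It plays $N$ pilot episodes to build a design. Starting from $A_\chi=I/d$, define
$$\mathrm{lev}_\chi(s,a,j)=\mathbf 1\{(s,j)\in T_\chi\}\frac{\|\phi(s,a)\|^2_{A_\chi^{-1}}}{q_\chi(s,a)},\qquad R=\sqrt{N/d}\,\sum_\chi\alpha_\chi\,\mathrm{lev}_\chi.$$
A pilot episode is greedy for the reward $r+R$ and the ceiling $\bar V+\kappa$, with the blocks (cut off at $H$) as stages. The estimator uses three kinds of auxiliary regression, all restarted in each phase.

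| | One for each | Window | Target |
|---|---|---|---|
| 1 | range | steps in the range | $g_{s,n}$ |
| 2 | range | steps $t\ge\sigma$ in the range | $\bar V_{n-1}$ |
| 3 | cell | steps in the cell | $V_{n-1}-\bar V_{n-1}$ |

Let $\hat{\mathbb P}^i$ and $b^i$ be their estimates and widths. Following (1), for $n$ in block $j$ we set
$$\hat G_n=\min\big\{\bar x_j+\hat o_j+b_j^o+\hat{\mathbb P}^1g_{s,n}+b^1,\ \hat{\mathbb P}^2\bar V_{n-1}+b^2\big\}+\hat{\mathbb P}^3(V_{n-1}-\bar V_{n-1})+b^3$$
and $b_n=\min\{b_j^o+b^1,b^2\}+b^3$. The second regression handles the rare trajectories that the warm-up did not cover.

Step $t$ receives the largest weight $\omega_t\in[0,1]$ that keeps $\sum_{t'\le t}\omega_{t'}\sum_\chi\mathrm{lev}_{\chi,t'}\le\gamma$. After the episode we update
$$A_\chi\leftarrow A_\chi+\sum_{t:\,(s_t,j_t)\in T_\chi}\omega_t\phi_t\phi_t^\top/q_{\chi,t}.\tag{5}$$

**Replays.** A replay runs each of the $N$ pilot policies once more. Each episode is weighted by the same rule, with the matrices that were in force for its pilot episode. Let $A'_\chi$ be the matrix that the replay produces from $I/d$ by (5). The replay estimates $\mathbb Pf_{\chi,s,j}$ by
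$$\phi^\top A_\chi'^{-1}\sum_{t:\,(s_t,j_t)\in T_\chi}\omega_t\phi_t\,f_{\chi,s,j}(s_{t+1})/q_{\chi,t},\tag{6}$$
where the sum runs over all its episodes. We take the median of (6) over the replays and sum over $\chi$. This estimates $\mathbb Po_{s,j}(s,a)$, with width
$$30\sum_{\chi:\,(s,j)\in T_\chi}c_\chi\|\phi(s,a)\|_{A_\chi^{-1}}.\tag{7}$$

> **Algorithm 1: Rect-LSVI**
>
> 1. Run Cover. Compute the reference and its rectangles.
> 2. Run Cover again. Compute the weights $q_\chi$. Let $\hat o$ be this run's estimate of $\mathbb Po$, and let $b^o=b^0$.
> 3. For $N=1,2,4,\dots$, until $K$ episodes have been played:
>    - Play $N$ pilot episodes.
>    - Play $\lceil\Gamma\iota^2\rceil$ replays.
>    - At each $(s,a,j)$, let $(\hat o,b^o)$ be the replay estimate with width (7), or the estimate from step 2 with width $b^0$, whichever has the smaller width.

**Computational efficiency.** Every function above is evaluated only at observed states. An evaluation consists of sums over stored samples, operations on $d\times d$ matrices, medians, and maxima over $\mathcal A$. The estimate $\hat o$ needs only the warm-up and the stored data of one phase, so evaluations do not recurse through the phases. The number of arithmetic operations is polynomial in $d,H,K,|\mathcal A|$ and $\log(1/\delta)$.

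### 5.2 Regret Upper Bound

**Theorem 5.1.** Let $\delta\in(0,1/2)$. For every linear MDP as in Section 3, with probability at least $1-\delta$, Rect-LSVI satisfies
$$\mathrm{Regret}(K)=\tilde O\Big(\sqrt{dK\min\{d,\log|\mathcal A|\}}+d^C\Big).$$

*Proof sketch.* By the AM–GM inequality, the width (7) is at most $\theta R$ plus a multiple of $\sqrt{d/N}\sum_\chi c_\chi^2q_\chi/\alpha_\chi$. Theorem 4.2 bounds the second term along every policy. The pilot episodes seek out $R$, so a log-determinant argument bounds the first term along every policy in terms of its suboptimality. The three auxiliary regressions have small variance and cost $\tilde O(\sqrt{dN})$. A phase therefore uses about $\Gamma N$ episodes and has regret about $\Gamma\sqrt{dN}$. The full proof is in Appendix B. ∎

**Remark 5.2.** With polynomially many actions the leading term is $\tilde O(\sqrt{dK})$. For a tabular MDP, where $d=|\mathcal S||\mathcal A|$, this is the optimal leading term of Zhang et al. (2021a) up to logarithms.

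### 5.3 Lower Bound

The matching lower bound is the usual one for contextual bandits. Appendix B.5 gives the short proof.

**Theorem 5.3.** Let $d\ge4$, $H\ge2$, $|\mathcal A|\ge2$ and $K\ge d^2$. Every algorithm has expected regret $\Omega(\sqrt{d\Gamma K})$ on some linear MDP.

## 6 Variance-Dependent Regret Cannot Be Horizon-Free

Following Zhao et al. (2023, 2026), let
$$\mathrm{Var}_K^*=\sum_{k=1}^K\sum_{t=1}^H\mathbb VV^*_{H-t}(s_t^k,a_t^k).$$
For linear mixture MDPs, $K$ can be replaced by $\mathrm{Var}_K^*$ in the horizon-free bound. For linear MDPs it cannot.

**Theorem 6.1.** Let $H$ be large enough and $K\ge H^5$. For every algorithm there is a time-homogeneous linear MDP on which
$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{\sqrt{H\,\mathbb E\,\mathrm{Var}_K^*}+\sqrt{K/H^5}}{(\log H)^C}.$$
This MDP has $d=O(\log^3H)$, $3H$ actions, linear rewards, a fixed initial state, and total reward at most one on every trajectory.

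*Proof sketch.* Cycles of prime lengths let a low-rank MDP reward the agent for announcing the correct time. There are $H$ exit states, and exit $i$ forbids the announcement $i$, so it is harmful only at time $i$. The probability of each exit hides one unknown sign. The agent can make the currently harmful exit rare, which keeps the variance small. The other exits are then much more frequent, and their noise hides the other signs. So $H$ problems must be solved with almost no sharing. The full proof is in Appendix C. ∎

**Remark 6.2.** Taking $K=H^7$ rules out every bound of the form $\sqrt{\mathrm{Var}_K^*}+1$ times a polynomial in $d$ and $\log(HK|\mathcal A|/\delta)$. Zhao et al. (2026) prove $\tilde O(d\sqrt{H\,\mathrm{Var}_K^*}+d^5H^4)$ for time-inhomogeneous linear MDPs. The factor $\sqrt H$ in their leading term is therefore optimal for homogeneous ones too.

## 7 Conclusion and Future Work

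Up to logarithmic factors and a lower-order term, time-homogeneous linear MDPs have the same minimax regret as linear contextual bandits, for every number of actions. A polynomial-time algorithm attains it. This equivalence holds in the worst case only, because adapting to the variance costs a factor $\sqrt H$.

Theorem 5.1 has two limitations. The exponent in the term $d^C$ is large, and we have not optimized it. The analysis also needs initial states drawn from a fixed distribution. Removing either restriction is left open.

## Appendix A. Proofs of the Results in Section 4

### A.1 Proof of Theorem 4.2

There are at most $\iota$ ranges, so we may treat one. Number its blocks $1,\dots,m$ by increasing clock, let $\ell$ be their length, and put $Q=\log_2(2m)\le\iota$. Set $x_j=y_j=0$ for $j\le0$ and $x_j=y_j=1$ for $j>m$. Given $s$ and $s'$, define for an interval $B=(j',j'']$
$$x(B)=x_{j''}(s)-x_{j'}(s),\qquad y(B)=y_{j''}(s')-y_{j'}(s').$$
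These are probability measures on $[m+1]$. For each shift $\zeta\in\{0,\dots,m-1\}$, form the dyadic tree of intervals with root $(-\zeta,2m-\zeta]$. A node at level $i$ has length $2^i$, and the children of $B$ are $B_0$ and $B_1$.

**Step 1: every jump has a witness.** Suppose $o_{s,j}(s')\ne0$, and let $\xi=|y_j(s')-x_j(s)|$. Then $\xi\ge1/L$ and $|o_{s,j}(s')|\le\xi$. Let $c$ be the power of two with $32Qc\le\xi<64Qc$, so that $1/(64QL)<c\le1/32$. We claim that for each $\zeta$, some ancestor $B$ of the leaf $j+1$ satisfies
$$x(B)\ge16c,\qquad\max_{e\in\{0,1\}}|y(B_e)-x(B_e)|\ge16c.\tag{8}$$

The interval $(-\zeta,j]$ is a disjoint union of at most $Q$ children of such ancestors. So some ancestor $B$ has a child on which $x$ and $y$ differ by at least $32c$. If $x(B)\ge16c$, we are done. Otherwise $y(B)\ge32c$. Let $B'\supseteq B$ be the largest node with $x(B')<16c$. It is not the root, and $y(B')-x(B')\ge16c$. So its parent satisfies (8).

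**Step 2: the rectangles.** A *type* is a tuple $(\zeta,i,c,h)$, where $i\in[Q]$, $c$ is a power of two in the interval above, and $h\in[16c,1]$ is a power of two. A *token* of this type is a triple $(B,u_0,u_1)$. Here $B$ is a node at level $i$, and $u_0,u_1\in\{0,\dots,1/c\}$ satisfy $(u_0+u_1)c\ge h-2c$. The *distance* of the token from $s'$ is $\max_e|y(B_e)/c-u_e|$.

A token at distance less than $3$ has $y(B)\ge h-8c\ge h/2$. At most $2/h$ nodes at level $i$ have this property. So every $s'$ has at most $72/h$ tokens of the type at distance less than $3$.

Let $B$ be the level-$i$ ancestor of $j+1$. If $h\le x(B)<2h$, we say that $(s,j)$ *owns* the token $(B,\lfloor x(B_0)/c\rfloor,\lfloor x(B_1)/c\rfloor)$.

For each type, take a family $\mathcal H$ of colorings of the tokens with $256/h$ colors, in which any two tokens share a color in at most a fraction $h/256$ of the colorings. Carter and Wegman (1979) give an explicit such family whose size is quadratic in the number of tokens.

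A rectangle $\chi$ is a type, a coloring and a color. The set $T_\chi$ consists of the pairs that own a token of this color. With $w=1/(m|\mathcal H|)$, define
$$\psi_\chi(s')=\min_{\text{tokens of this color}}[\text{distance from }s'-2]_{[0,1]},\qquad\alpha_\chi=wh,\qquad c_\chi=128Qcw.$$
Unused colors are discarded. Property (c) is immediate. Each triple $(i,c,h)$ contributes at most $256$ to $\sum_\chi\alpha_\chi$, so this sum is $\tilde O(1)$.

To prove (a), fix $s,j,s'$ with $o_{s,j}(s')\neq0$, and fix $\zeta$. The lowest node satisfying (8) determines a type, and a token owned by $(s,j)$ at distance at least $15$ from $s'$. Since $72/256<1/2$, at least half of the colorings give this token a color shared by no token at distance less than $3$. The corresponding rectangles have $(s,j)\in T_\chi$ and $\psi_\chi(s')=1$. Divide $o_{s,j}(s')/m$ equally among them, and give zero to the other rectangles with this shift. Each share is at most $c_\chi$ in absolute value. Summing over $\zeta$ proves (a).

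**Step 3: counting jumps at a fixed offset.** All sums below run over the steps in the range. For an integer $k$, put
$$X_t^k=\bar V_{n_t+k\ell}(s_t),\qquad Y_t^k=\bar V_{n_t+k\ell-1}(s_{t+1})$$
if $j_t+k\in[m]$. Set both to $0$ if $j_t+k\le0$, and both to $1$ if $j_t+k>m$. They differ from $x_{j_t+k}(s_t)$ and $y_{j_t+k}(s_{t+1})$ by at most $(\ell-1)\lambda_p\le8d/M\le c/8$.

Let $\mathbb E_t$ condition on everything before $s_{t+1}$. By Definition 4.1, $X_{t+1}^k\le Y_t^k$, and the positive parts of $\mathbb E_tY_t^k-X_t^k$ sum to at most $2$. The sum of all the terms $X_t^k-\mathbb E_tY_t^k$ and $Y_t^k-X_{t+1}^k$ telescopes in expectation to at most $1$. Hence
$$\mathbb E\sum_t|\mathbb E_tY_t^k-X_t^k|+\mathbb E\sum_t|Y_t^k-X_{t+1}^k|\le5,\tag{9}$$
where the second sum omits the last step.

Fix $k<k'$. Let $D_t=X_t^{k'}-X_t^k$ and $D_t'=Y_t^{k'}-Y_t^k$, both in $[0,1]$. Let $\varphi$ be the convex function with $\varphi(0)=\varphi'(0)=0$ and $\varphi''=\mathbf 1_{[0,4h]}$. It is $4h$-Lipschitz, so telescoping and (9) give
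$$\mathbb E\sum_t\big[\varphi(D_t')-\varphi(D_t)-\varphi'(D_t)(D_t'-D_t)\big]\le44h.$$
Each term is nonnegative. It is at least $c^2/8$ when $D_t\le3h$ and $|D_t'-D_t|\ge c/2$. Therefore
$$\mathbb E\,\#\{t:D_t\le3h,\ |D_t'-D_t|\ge c/2\}\le352h/c^2.\tag{10}$$

**Step 4: averaging over shifts.** For a given type and coloring, $(s_t,j_t)$ lies in at most one $T_\chi$. If also $\psi_\chi(s_{t+1})>0$, its own token is at distance more than $2$ from $s_{t+1}$. Then a child $B_e$ of its node has $x(B_e)<2h$ and $|y(B_e)-x(B_e)|>c$. Writing $B_e=(j_t+k,j_t+k']$, we see that step $t$ is counted in (10) for these offsets.

The node $B$ has $2^i$ possible positions relative to $j_t$. Whatever $j_t$ is, each position occurs for at most a fraction $2\cdot2^{-i}$ of the shifts. So the expected number of such steps, averaged over $\zeta$, is at most $Ch/c^2$. Since $c_\chi^2/\alpha_\chi=(128Q)^2wc^2/h$, each triple $(i,c,h)$ contributes at most $CQ^2$ to the sum in (b). ∎

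### A.2 Proof of Lemma 4.3

If $f$ is $\lambda$-stable, then $|f-\mathbb Pf|\le f-\mathbb Pf+8\lambda$. By telescoping, the sum of $|f-\mathbb Pf|$ over the rest of the window has conditional expectation at most $2+64d$, given any history. For $g$ the corresponding bound is $132d$.

Telescoping $g^2$ and using $a^2-b^2\le2|a||a-b|$ gives
$$\mathbb E\sum_t\mathbb Vg(s_t,a_t)\le\mathbb E\max g^2+2\,\mathbb E\sum_t|g(s_t)|\,|g(s_t)-\mathbb Pg(s_t,a_t)|.$$
Write $|g(s_t)|=\int_0^2\mathbf 1\{|g(s_t)|>x\}\,dx$. For each $x$, condition on the first step at which $|g(s_t)|>x$. The last expectation is then at most $132d\int_0^2\Pr(\max|g|>x)\,dx=132d\,\mathbb E\max|g|$. The same argument applies given any history. ∎

### A.3 Proof of Lemma 4.4

(a) Episode $k$ increases $\log\det\Lambda$ by at least $\log(1+S_k)$, where
$$S_k=\sum_t\|\phi_t\|_{\Lambda_k^{-1}}^2/u_t\ge\sum_t\|\phi_t\|_{\Lambda_k^{-1}}-1/K.$$
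Now use $\min\{1,S\}\le2\log(1+S)$ and $\Lambda_k\preceq(1+H^2K^2)I$.

(b) Fix $g$, and let $Z_t$ be the sum of $\mathbb Vg$ over the steps of the window from $t$ on. We use Khas'minskii's argument. By convexity,
$$e^{Z_t/2D}\le1+\frac1{2D}\sum_{t'\ge t}\mathbb Vg(s_{t'},a_{t'})\,e^{Z_{t'}/2D}.$$
So the supremum $F$ of $\mathbb E_te^{Z_t/2D}$ over times and histories, which is finite, satisfies $F\le1+F/2$. Thus $F\le2$. The same inequality then bounds the exponential moment of an episode's total by $1+v/D$. With probability at least $1-e^{-x}$, the total over $N$ episodes is therefore at most $2Nv+2Dx$.

Let $\eta_t=g(s_{t+1})-\mathbb Pg(s_t,a_t)$, and fix a vector $\mathbf z$. In episode $k$, consider the martingale increments
$$\mathbf 1\{\|\mathbf z\|_{\Lambda_k}\le2\}\,\eta_t\,\mathbf z^\top\phi_t/u_t.$$
They are bounded by $8$ and have variance at most $4\mathbb Vg$. Freedman's (1975) inequality states that, with probability at least $1-e^{-x}$, such a martingale stays below $C(\sqrt{Vx}+x)$ while its predictable variance is at most $V$.

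Take $x=3\mathcal C$, and take a union bound over the cover of the class and a $(dHK)^{-5}$-net of the unit ball. Since $\Lambda_k$ increases with $k$, we obtain $\|\sum\phi_t\eta_t/u_t\|_{\Lambda_k^{-1}}\le\beta/2$ for all $g$ and $k$. The discretization errors are $O(1)$ because $u_t\ge1/(HK)$. Finally, the error in the regression vector is $\Lambda_k^{-1}(\sum\phi_t\eta_t/u_t-w_g)$, and $\|w_g\|_2\le2\sqrt d\le\beta/2$. ∎

### A.4 Proof of Lemma 4.5

The proof of the next lemma uses the characteristic function of a cone (see Güler, 1996).

**Lemma A.1.** Let $F_0\le\dots\le F_n$ be linear functions of $\phi(s,a)$ with values in $[\underline F,\overline F]$, where $\underline F>0$. Then
$$\sum_{i=1}^n\log\sup_{s,a}\frac{F_i}{F_{i-1}}\le d\log(\overline F/\underline F).$$

*Proof.* Work in the span of the features. Let $\mathcal K$ be the closed convex cone they generate, and put $Z(F)=\int_{\mathcal K}e^{-F(\mathbf x)}d\mathbf x$. This is finite because $F_0(\mathbf x)\ge\underline F\|\mathbf x\|_2$ on $\mathcal K$.

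Fix a feature $\phi$. Every line parallel to $\phi$ that meets $\mathcal K$ does so in a ray $\mathbf x_0+\mathbb R_+\phi$. The integral along this ray is proportional to $e^{-F(\mathbf x_0)}/F(\phi)$. Hence $Z(F_i)\le Z(F_{i-1})F_{i-1}(\phi)/F_i(\phi)$. On the other hand, $F_n\le(\overline F/\underline F)F_0$ on $\mathcal K$, so scaling gives $Z(F_n)\ge(\underline F/\overline F)^dZ(F_0)$. ∎

**Regularity of $W$.** In each stage $W_{z+1}\ge W_z$, so induction in (2) shows that $W_n$ is nondecreasing.

Let $\lambda_U$ be $0$ for the constant ceiling and $\lambda_p$ otherwise. It is at most the slope of every cell in the stage. Put $\vartheta_n=\sup\mathbb P(W_n-W_{n-1})$. Within a stage, (2) gives $\vartheta_{n+1}\le\max\{\vartheta_n,\lambda_U\}$. So if $\vartheta_n>\lambda_U$, all earlier $\vartheta$ in the stage are at least $\vartheta_n$. Lemma A.1, applied to $\mathbb P(2+W_z),\dots,\mathbb P(2+W_n)$, then gives $(n-z)\log(1+\vartheta_n/4)\le d\log2$. Hence $\vartheta_n\le\max\{\lambda_U,3.5d/(n-z)\}$, and
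$$\mathbb PW_{n-1}\le\mathbb PW_{n-2}+\lambda(n)\qquad\text{whenever }n-z\ge2.\tag{11}$$

**The induction.** With $\lambda=\lambda(n)$, we prove the following by induction on $n$.

1. $V_n\le V_{n-1}+\lambda$.
2. $G_n\ge\mathbb PW_{n-1}$, and hence $V_n\ge W_n$.
3. If $(n-z')\lambda\ge2$, then $G_n\ge\mathbb PV_{n-1}$. Otherwise $G_n\ge\mathbb PV_{n-1}-\lambda$ and $G_n\ge\min\{\mathbb PV_{n-1},\mathbb PV_{n-2}\}$.
4. $V_n$ is $\lambda(n+1)$-stable.

The function $V_0$ is stable. By items 2 and 4 at earlier clocks, the estimator's bounds hold up to clock $n$.

*Item 1.* For $z'<n'<n''\le n$, item 1 at earlier clocks gives
$$\mathbb PV_{n''-1}\le\mathbb PV_{n'-1}+(n''-n')\lambda.\tag{12}$$
If $\mathrm{rk}(n'')<\mathrm{rk}(n')$, it follows that
$$\hat G_{n''}+2\,\mathrm{rk}(n'')b_n\le\mathbb PV_{n''-1}+2\,\mathrm{rk}(n')b_n\le\hat G_{n'}+2\,\mathrm{rk}(n')b_n+(n''-n')\lambda.$$
So the minimum over $\mathcal R(n)$ in (3) equals the minimum over all of $(z',n]$. This gives $G_n\le G_{n-1}+\lambda$, and item 1 follows from (4). At the first clock of a stage, item 1 is trivial because $\lambda\ge2$.

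*Items 2 and 3.* By (12), every term of (3) other than $G_{z'}+(n-z')\lambda$ is at least $\mathbb PV_{n-1}\ge\mathbb PW_{n-1}$. If $(n-z')\lambda\ge2$, that remaining term is at least $2$, and both items hold.

Otherwise $z'$ ends a complete cell of slope $2\lambda$ in the same stage, so $G_{z'}\ge\mathbb PV_{z'-1}$ by item 3. Item 2 now follows from (11). Item 3 follows from the bound $V_i\le V_{z'-1}+(i-z'+2)\lambda$ for $i\in\{n-2,n-1\}$.

*Item 4.* We have $\mathbb PV_{n-1}\le\mathbb PU_{n-1}\le U_n+\lambda$. Together with item 3 this gives $V_n\ge\mathbb PV_{n-1}-\lambda$. So $\mathbb PV_n\le V_n+2\lambda$, and $\lambda\le2\lambda(n+1)$.

**Conclusion.** Part (a) is item 2.

For (b), note that $n\in\mathcal R(n)$, so $G_n\le\mathbb PV_{n-1}+\iota b_n$. Along the greedy policy, every stopping time $\tau$ therefore satisfies
$$V_n(s)\le\mathbb E\sum_{t<\tau}(\rho_t+\iota b_t)+2\Pr(\tau<\infty).$$
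Take $\tau$ to be the first step at which the running sum of $R+b$ exceeds $1$.

For (c), the sequence $\bar V_n$ is nondecreasing, and it inherits item 1. Also $\bar V_n\ge W_n=V_n^*$ for $n\le H$. If $n'>n$, item 3 gives $\mathbb P\bar V_{n-1}\le V_{n'}$. If $n'=n$, it gives $\mathbb P\bar V_{n-1}\le V_n+e_n$ with $e_n=\lambda\mathbf 1\{(n-z')\lambda<2\}$. These $e_n$ sum to at most $2$ over a range. ∎

## Appendix B. Proofs of the Results in Section 5

We use the following standard consequence of the exponential moment method. For an adapted sequence $Y_1,\dots,Y_N\in[0,1]$, with probability at least $1-2e^{-x}$,
$$\sum_kY_k\le2\sum_k\mathbb E_kY_k+2x,\qquad\sum_k\mathbb E_kY_k\le2\sum_kY_k+2x.\tag{13}$$

### B.1 The Warm-up

Let $H^+=H+\lfloor H/M\rfloor$.

**Lemma B.1.** With high probability, a run of Cover has the following property. For every $p$, every policy run for $H^+$ steps from $\nu$, and every window of at most $2^p$ steps,
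$$\mathbb E\min\Big\{1,\sum_{t\in\text{window}}b_p^0(s_t,a_t)\Big\}\le\kappa^3.$$

*Proof.* Fix $p$ and write $\ell=\ell_p$. For each cell, apply Lemmas 4.3 and 4.4 to the class of possible iterates that are stable for its slope. By Remark 4.6, the estimator is valid with radius $\mathrm{poly}\cdot\sqrt{N_0}$.

Let $W$ solve (2) for the reward given by the final matrix. The rewards decrease from episode to episode, so every episode has $V_H\ge W_H$. Sum Lemma 4.5(b), with $\rho'=0$, over the episodes. Lemma 4.4(a) and (13) then give
$$\mathbb EW_H(s_1)\le\mathrm{poly}/\sqrt{N_0}.$$

Put $Z_n=W_{\ell+n}+1/K$. These are optimal stopping values, since $Z_{n+1}=\max\{Z_0,\max_a\mathbb PZ_n\}$. Continue this recursion for all $n$, and let $\varrho_n=\sup\mathbb PZ_n/\mathbb PZ_{n-1}$. Then $Z_{n+1}\le\varrho_nZ_n$, so $\varrho_n$ is nonincreasing. Lemma A.1 gives $n\log\varrho_n\le d\log(2K)$.

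If $H<M$, then $H^+-1=H-\ell$. Otherwise $H-\ell\ge H/2$, and these two indices differ by at most $2H/M$. In both cases,
$$Z_{H^+-1}\le e^{4d\log(2K)/M}Z_{H-\ell}\le2Z_{H-\ell}.$$
So $\mathbb EW_\ell(s_\tau)\le\mathrm{poly}/\sqrt{N_0}$ for every policy and every stopping time $\tau\le H^+$.

By induction in (2), $W_\ell(s)$ bounds $\mathbb E\min\{1,\sum_t\sqrt{N_0}\|\phi_t\|_{\Lambda^{-1}}\}$ over any $\ell$ steps from $s$. Cut the window into at most $M$ pieces of at most $\ell$ steps. The expectation in the lemma is then at most $\mathrm{poly}/\sqrt{N_0}$, which is at most $\kappa^3$ by the choice of $C_2$. ∎

The estimator used to compute the reference is valid by the same argument. Given the first run, the functions $\psi_\chi$ and $o_{s,j}$ form a fixed class of size $\mathrm{poly}$. Each is $\mathrm{poly}$-Lipschitz in the $y_j$ of its range, so its variance is at most $\mathrm{poly}\cdot\sum_j\mathbb Vy_j$. By Lemmas 4.3 and 4.4, the second run estimates their means within $b^0$. Thus
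$$\mathbb P\psi_\chi\le q_\chi\le\mathbb P\psi_\chi+2b^0+1/(HK).\tag{14}$$
We condition on all these events from now on.

**Lemma B.2.** Every policy has $\Pr(\sigma<\infty)\le\kappa$. Moreover, let $n\le H$, and consider any window whose clocks lie in the block of $n$. Then
$$\mathbb E\max_{s\in\text{window}}(\bar V_{n-1}-V_{n-1}^*)(s)\le2\kappa.$$

*Proof.* An episode consists of at most $\iota$ windows, one for each range. So Lemma B.1 and Markov's inequality give $\Pr(\sigma<\infty)\le\iota\kappa^3/(\theta\kappa)\le\kappa$.

For the second claim, follow the policy until the first state of the window at which the difference exceeds $\kappa$. Then switch to the greedy policy of the reference planner, started at clock $n-1$. The combined policy takes at most $H+\ell_p-1\le H^+$ steps. By Lemma 4.5(b), the difference at the switching state is at most $C\iota\,\mathbb E\min\{1,\sum_tb^0_t\}$ along the continuation, with the widths of the first run. By Lemma B.1, the switch therefore has probability at most $C\iota^2\kappa^2\le\kappa$. ∎

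### B.2 The Pilot Episodes

We maintain two conditions at the start of each phase:
$$|\hat o_j(s,a)-\mathbb Po_{s,j}(s,a)|\le b^o_j(s,a)\quad\text{for all }s,a,j,\tag{15}$$
$$\mathbb E_\pi\sum_{t<\sigma}b_t^o\le\epsilon+\theta\Delta(\pi)\quad\text{for all }\pi.\tag{16}$$
In the first phase they hold with $\epsilon=1$.

**Lemma B.3.** Assume (15) and (16). With high probability, the pilot policies satisfy
$$\sum_{k\le N}\Delta(\pi^k)\le C\iota N\epsilon+\tilde O(\sqrt{dN})+\mathrm{poly},$$
and the new widths satisfy (16) with $\epsilon'=\epsilon/4+\tilde O(\sqrt{d/N})+\mathrm{poly}/N$.

*Proof.* **Radii.** We apply Lemmas 4.3 and 4.4 with $D=Cd$.

1. Up to a constant, $g_{s,n}$ is the sum of $\bar V_{n-1}-y_j$ and a difference of two truncations $\min\{y_j,\cdot\}$. Each summand is a difference of $\lambda_p$-stable functions and is bounded by $3/L$. So we may take $v=Cd/L=C/d^2$ and $\mathcal C=d\iota$. The radius is $\tilde O(\sqrt{N/d})+\mathrm{poly}$.
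2. By Lemma B.2, the window is nonempty with probability at most $\kappa$. So $v=Cd\kappa$, and the same radius works.
3. Take the class of functions $V_{n-1}-\bar V_{n-1}$, where $V_{n-1}$ is a possible iterate that is $\lambda(n)$-stable and lies between $V^*_{n-1}$ and $\bar V_{n-1}+\kappa$. This class is fixed at the start of the phase. Its members are bounded in absolute value by $\kappa+\bar V_{n-1}-V_{n-1}^*$. So Lemma B.2 gives $v=Cd\kappa$, and the radius is $\mathrm{poly}\cdot(\sqrt{\kappa N}+1)$.

Since $W_n\ge V_n^*$, the estimator is valid with high probability.

**Potentials.** For pilot episode $k$, let
$$Y_k=\min\Big\{1,\sum_t(R_t+b_t^1+b_t^3)+\sum_{t\ge\sigma}b_t^2\Big\}.$$
By Lemma 4.4(a), each auxiliary regression contributes at most $d\iota$ times its radius to $\sum_kY_k$. There are $\tilde O(1)$ regressions of the first two kinds and $\mathrm{poly}$ many of the third. By the choice of $C_1$, they contribute $\tilde O(\sqrt{dN})+\mathrm{poly}$ in total.

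For each $\chi$, the log-determinant argument of Lemma 4.4(a) gives $\sum_k\sum_t\omega_t\mathrm{lev}_{\chi,t}\le d\iota$. An episode with some $\omega_t<1$ has total weighted leverage $\gamma$, so there are only $\mathrm{poly}$ many such episodes. Over the others, $R$ sums to at most $\sqrt{N/d}\,d\iota\sum_\chi\alpha_\chi$. By (13),
$$\sum_k\mathbb E_kY_k\le\tilde O(\sqrt{dN})+\mathrm{poly}.$$

**Regret.** Let $R$ now be the reward given by the final matrices, and let $W$ solve (2) for $r+R$. Put $\Phi=\mathbb EW_H(s_1)-J^*\ge0$. The reward of each pilot episode dominates the final one. So Lemma 4.5 and (16) give
$$\Phi+\Delta(\pi^k)\le C\iota\big(\epsilon+\theta\Delta(\pi^k)+\mathbb E_kY_k\big).$$
Since $C\iota\theta\le1/2$, summing over $k$ yields
$$N\Phi+\sum_k\Delta(\pi^k)\le C\iota N\epsilon+\tilde O(\sqrt{dN})+\mathrm{poly}.\tag{17}$$

**New widths.** Fix any policy $\pi$, and let $\tau$ be its first step with $W_{n_t}(s_t)=U_{n_t}(s_t)$. By (2), monotonicity of $W$, and $U\ge V^*+\kappa$,
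$$J^*+\Phi\ge\mathbb E_\pi\Big[\sum_{t<\tau}(r_t+R_t)+\big(V^*_{n_\tau}(s_\tau)+\kappa\big)\mathbf 1\{\tau<\infty\}\Big]\ge J(\pi)+\mathbb E_\pi\min\Big\{\kappa,\sum_tR_t\Big\}.\tag{18}$$

On $T_\chi$ we have $\|\phi\|_{A_\chi^{-1}}=\sqrt{q_\chi\mathrm{lev}_\chi}$. So by the AM–GM inequality, the new width is at most
$$\frac C\theta\sqrt{\frac dN}\sum_{\chi:\,(s,j)\in T_\chi}\frac{c_\chi^2}{\alpha_\chi}q_\chi+\min\{b^0,\theta R\}.$$
Sum this over $t<\sigma$, and recall that $\sum_{t<\sigma}b_t^0\le\theta\kappa$. By (14), Theorem 4.2(b) and the choice of $C_1$, the first term has expectation $\tilde O(\sqrt{d/N})$. The second term sums to at most $\theta\min\{\kappa,\sum_tR_t\}$, whose expectation is at most $\theta(\Phi+\Delta(\pi))$ by (18). Now bound $\Phi$ by (17) and use $C\iota\theta\le1/4$. ∎

### B.3 The Replays

**Lemma B.4.** With high probability over the pilot episodes, the following holds for each fixed state $s$. With probability at least $1-e^{-\iota}$ over the replays, the new estimates satisfy (15) at $s$ for all $a$ and $j$.

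*Proof.* Fix $\chi$ and drop it from the notation. Let $A^k$ be the matrix in force in pilot episode $k$, let $X_k$ be its increment in (5), and let $A$ be the final matrix. The weights ensure that $X_k\preceq\gamma A^k$. Put $\bar A=I/d+\sum_k\mathbb E_kX_k$.

Apply (13) to the variables $\mathbf z^\top X_k\mathbf z\,\mathbf 1\{\mathbf z^\top A^k\mathbf z\le2\}/(2\gamma)$, for all $\mathbf z$ in a $(dHK)^{-5}$-net of the ball of radius $\sqrt d$. With high probability, every $\mathbf z$ with $\mathbf z^\top A\mathbf z=1$ then satisfies $1\le2\mathbf z^\top\bar A\mathbf z+C\gamma d\iota$. So $A\preceq3\bar A$. Condition on such a pilot.

In one replay, the increments $X_k'$ are independent, have means $\mathbb E_kX_k$, and satisfy $X_k'\preceq3\gamma\bar A$. Put $S=\bar A^{-1/2}A'\bar A^{-1/2}$. Then
$$\mathbb E\|S-I\|_F^2\le3\gamma\sum_k\mathrm{tr}(\bar A^{-1}\mathbb E_kX_k)\le3\gamma d.$$
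So $\|S^{-1}-I\|_2\le d^{-1/2}$ with probability at least $0.98$.

Fix $j$ and let $f=f_{\chi,s,j}$. The error of (6) equals $(\bar A^{-1/2}\phi)^\top S^{-1}\xi$, where
$$\xi=\bar A^{-1/2}\Big[\sum_t\omega_t\phi_t\big(f(s_{t+1})-\mathbb Pf(s_t,a_t)\big)/q_t-w_f/d\Big].$$
The summands are martingale differences. Also $\mathbb Vf\le c^2q$ by (14), and $\|w_f\|_2\le c\sqrt d$. Hence $\mathbb E\xi\xi^\top\preceq c^2I$.

Fix a unit vector $\mathbf e$. With probability at least $0.9$, the bound on $S$ holds together with $\|\xi\|_2\le5c\sqrt d$ and $|\mathbf e^\top\xi|\le5c$. In that case $|\mathbf e'^\top S^{-1}\xi|\le15c$ for every unit vector $\mathbf e'$ within distance $d^{-1/2}$ of $\mathbf e$.

The directions of $\bar A^{-1/2}\phi(s,a)$, for $a\in\mathcal A$, have a $d^{-1/2}$-net of size at most $\min\{|\mathcal A|,(3\sqrt d)^d\}\le e^{\Gamma\iota}$. By Hoeffding's inequality, for each point of the net a strict majority of the replays succeeds, except with probability $e^{-0.3\Gamma\iota^2}$. When this holds for all points, the median has error at most $15c\|\phi\|_{\bar A^{-1}}\le30c\|\phi\|_{A^{-1}}$ for every action. A union bound over the net, $j$ and $\chi$ completes the proof. ∎

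### B.4 Proof of Theorem 5.1

Call a state *bad* after a phase if (15) fails there. Consider an idealized algorithm that replaces $\hat o$ by the true value at bad states. It always satisfies (15). A phase evaluates $\hat o$ only at the states it observes. So the real and idealized algorithms agree until a bad state is visited.

Given any past, the law of the next observed state is dominated by the fixed measure $\nu(s)+\|\mu(s)\|_1$. By Definition 3.1, this measure has mass at most $2d^{3/2}$. By Lemma B.4, the bad states have expected mass at most $2d^{3/2}e^{-\iota}$. So, apart from the failure events already listed, a bad state is visited with probability at most $4HKd^{3/2}e^{-\iota}$. It remains to bound the regret of the idealized algorithm.

Since $N$ doubles, induction with Lemma B.3 shows that each phase starts with $\epsilon\le\tilde O(\sqrt{d/N})+\mathrm{poly}/N$. Its pilot episodes therefore have total suboptimality $\tilde O(\sqrt{dN})+\mathrm{poly}$, and so does each replay. Every phase that starts has $N\le2K/(\Gamma\iota^2)$. Summing over the phases and adding the warm-up gives
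$$\sum_{k\le K}\Delta(\pi^k)\le\tilde O(\sqrt{d\Gamma K})+\mathrm{poly}+2\iota N_0=\tilde O(\sqrt{d\Gamma K}+d^C).$$
The regret of episode $k$ lies in $[0,1]$ and has conditional mean at most $\Delta(\pi^k)$. So (13) transfers this bound to $\mathrm{Regret}(K)$. We have used polynomially many failure events in $d,H,K$, and their probabilities sum to at most $\delta$ when $C_0$ is large. ∎

### B.5 Proof of Theorem 5.3

Here and in Appendix C we need not check the norm conditions of Definition 3.1. Change coordinates so that the minimum-volume centered ellipsoid containing the features is the unit ball of their span. By John's theorem, every $w$ in that span with $|\langle\phi,w\rangle|\le1$ for all features then has $\|w\|_2\le\sqrt d$.

Let $k=\min\{d-3,\lfloor\log_2|\mathcal A|\rfloor\}$, $m=\lfloor(d-3)/k\rfloor$ and $\varepsilon=\frac1{10}\sqrt{m/K}$, so that $k\varepsilon\le1/10$. The initial state is uniform on $[m]$, and the actions are $\{\pm1\}^k$, repeated if necessary. From state $i$, action $a$ reaches a goal with probability $1/2+\varepsilon\langle a,\varsigma_i\rangle$, and a sink otherwise. The goal pays $1$ and leads to the sink. This is a linear MDP of dimension $mk+3\le d$.

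Draw the vectors $\varsigma_i\in\{\pm1\}^k$ uniformly. Flipping one sign changes the law of the observations by at most $17\varepsilon^2K/m=0.17$ in relative entropy. By Pinsker's inequality, each coordinate of each first action is wrong with probability at least $0.35$. Each error costs $2\varepsilon$. So the expected regret is at least $0.7Kk\varepsilon=\Omega(\sqrt{dkK})$. ∎

## Appendix C. Proof of the Result in Section 6

In this appendix, $\tilde O$ and $\tilde\Omega$ hide powers of $\log H$ only. Take the first $k=\lceil\log_2H\rceil+1$ primes. Their product exceeds $H$, and the largest is $P=O(\log^2H)$. Set
$$u=\frac1{2H},\qquad q=H^{-5},\qquad\varepsilon=\frac1{20}\sqrt{q/K}\le\frac q{20},\qquad\beta=4quP.$$

**Announcements.** For each of these primes $p$ there is a deterministic cycle of states $(p,e)$, $e\in[p]$. State $(p,e)$ moves to $(p,e-1)$, except that $(p,1)$ pays $pu$ and moves to $(p,p)$. Each cycle state has an entry copy, which behaves in the same way but pays an extra $(e+P-p)u$. With $n\ge1$ steps to go, the entry copy has value
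$$u\big(n+P-((n-e)\bmod p)\big).$$

The action *announce $j$*, for $j\in[H]$, pays nothing. It picks $p$ uniformly and moves to the entry copy with $e\equiv j-1\pmod p$. Suppose there are $n\ge2$ steps to go. If $j=n$, the action has value $E_n=u(n-1+P)$ and zero variance. Otherwise some prime does not divide $n-j$, so its value falls short of $E_n$ by an amount in $[u/k,uP]$. Its variance is at most $uP$ times this shortfall.

**Exits and plays.** The exit states $x_0,\dots,x_H$ allow only announcements, and $x_i$ does not allow the announcement $i$. An unavailable action acts as a copy of an available one. So for $2\le n\le H$,
$$V_n^*(x_i)=E_n-c_n\mathbf 1\{i=n\},\qquad c_n\in[u/k,uP].$$

The initial state $s_0$ allows all announcements, and also the actions *play $(j,a)$* with $j\in[H]$ and $a=\pm1$. A play pays $u+\beta$ and moves as follows:

- it stays at $s_0$ with probability $1-1/(10H)$;
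- it moves to $x_i$, for $i\in[H]$, with probability $q(1+(i-j)^2)-a\varsigma_i\varepsilon$;
- it moves to $x_0$ with the remaining probability, which is at least $1/(20H)$.

The signs $\varsigma\in\{\pm1\}^H$ are unknown.

The transitions of the plays are linear in $(1,j,j^2,a)$. All other transitions are known distributions on the $O(kP)$ cycle and entry states. With one more coordinate for the reward, this is a linear MDP of dimension $O(\log^3H)$. Every trajectory earns at most $u(H+P)+H\beta\le1$.

**Optimal values.** Write $V_n^*(s_0)=E_n+g_n$ for $n\ge2$. At $n=2$, a play is suboptimal by at least $u/2$, so $g_2=0$. For $n\ge3$, let $\pi_{j,a}$ be the probability that the play $(j,a)$ moves to the harmful exit $x_{n-1}$. This play has value
$$E_n+\beta+\Big(1-\frac1{10H}\Big)g_{n-1}-c_{n-1}\pi_{j,a}.$$
So the optimal action is the play $(n-1,\varsigma_{n-1})$, and $(n-2)\beta/2\le g_n\le H\beta$. Let $\mathcal R$ be the expected regret. It equals the expected sum of the suboptimality gaps of all actions taken.

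**The regret is large.** In a given episode and for $2\le i<H$, let $\hat\varsigma_i$ be the sign played with $i+1$ steps to go, or $+1$ if there is no such play. A play with the wrong sign has gap at least $2u\varepsilon/k$. An announcement at $s_0$ with $n\ge3$ steps to go has gap at least $g_n\ge(n-2)\cdot2u\varepsilon/k$. So, unless a play leads to an exit, the gaps of the episode sum to at least
$$\frac{2u\varepsilon}k\,\#\{i:\hat\varsigma_i\ne\varsigma_i\}.$$
An exit occurs with probability at most $1/10$.

Flipping $\varsigma_i$ changes only the probabilities of $x_i$ and $x_0$. We bound relative entropy by the $\chi^2$ divergence. For one play, the sum of these divergences over $i$ is at most
$$4\varepsilon^2\sum_i\Big[\frac2{q(1+(i-j)^2)}+20H\Big]\le\frac{30\varepsilon^2}q.$$
Over $KH$ steps the total is at most $0.075H$. By Pinsker's and Jensen's inequalities, the total variation distance caused by a flip is at most $0.2$ on average over $2\le i<H$.

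For uniform $\varsigma$, the guesses of each episode are therefore wrong with average probability at least $0.4$. Hence some $\varsigma$ has
$$\mathcal R\ge K\,\frac{2u\varepsilon}k\,(H-2)(0.4-0.1)=\tilde\Omega(\sqrt{qK}).\tag{19}$$

**The variance is small.** A play with $n\ge3$ steps to go has variance at most $2\pi_{j,a}(uP)^2+H\beta^2$. With probability $\pi_{j,a}$ it is followed by a forced false announcement, whose variance is at most $(uP)^2$. Since $\pi_{j,a}\le q+(k/u)\cdot\text{gap}$, these contribute in expectation at most
$$4q(uP)^2+3kuP^2\cdot\text{gap}.$$
Every other announcement has variance at most $uP$ times its gap. A play at $n=2$ has variance at most $8u$ times its gap. All remaining steps have variance zero. Summing gives
$$H\,\mathbb E\,\mathrm{Var}_K^*\le\tilde O(qK+\mathcal R)\le\tilde O(\mathcal R^2),$$
where the last step uses (19) and $qK\ge1$. Together with (19), this proves Theorem 6.1. ∎
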